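# Equilibrium measures for multi-head self-attention: localization and rigidity

Claude

*Autonomous unpublished manuscript*

**Abstract.** For one self-attention head with a positive definite interaction matrix, the exponential interaction energy on the sphere is minimized by a Brownian exit law with a smooth positive density. We show that this picture breaks down for several heads, although every head is repulsive and the energy remains strictly convex. For softmax attention the classification is complete: unless the heads are all equal or all isotropic, every stationary measure is supported on a set of codimension at least one. For the energy, we attach an ellipsoid to each head. At low temperature, the minimizer is smooth if one ellipsoid strictly contains the others, and singular if none contains the others. For almost all commuting heads the second conclusion needs no assumption on the temperature. In the singular cases the gradient flow concentrates from every initial distribution. On the circle it forms a number of clusters bounded independently of the number of tokens.

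## 1 Introduction

A basic question about a system of repelling particles is whether it spreads out or condenses on a thin set (cf. Carrillo et al., 2017; Bilyk et al., 2021). The question also arises for transformers, whose tokens can be modeled as particles on a sphere that interact through self-attention (cf. Sander et al., 2022; Geshkovski et al., 2025). In this literature attraction is associated with clustering, and repulsion with a diffuse distribution of tokens. Most results concern one attention head, whereas a transformer layer adds the outputs of several (Vaswani et al., 2017).

We consider $H$ heads, given by symmetric positive definite matrices $D_1,\dots,D_H\in\mathbb R^{d\times d}$, $d\ge2$, with weights $c_h>0$, $\sum_hc_h=1$. Their energy on the probability measures on the unit sphere $\mathbb S$ is
$$
\mathcal E(\mu):=\frac12\sum_{h=1}^Hc_h\iint e^{x^\top D_hy}\,\mu(dx)\mu(dy).\tag{1}
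$$
Writing $\hat\mu(z):=\int e^{z\cdot y}\mu(dy)$, we define the potentials
$$
U_\mu(x):=\sum_hc_h\,\hat\mu(D_hx),\qquad L_\mu(x):=\sum_hc_h\log\hat\mu(D_hx).\tag{2}
$$
The first drives the Wasserstein gradient flow of (1). The second drives softmax attention with value matrices $-c_hD_h$.

For $H=1$, Burger et al. (2025) conjectured that the minimizer $\mu_D$ has full support. Kachaiev et al. (2026) proved this by identifying $\mu_D$ with the exit law of killed Brownian motion from an ellipsoid. They also showed that all other stationary measures are singular. For a class of kernels that includes isotropic heads, Lin and Rigollet (2026) proved that the gradient flow converges to the uniform measure from every $L^p$ density, $p>1$. Álvarez-López et al. (2026) showed that adding a ReLU perceptron forces stationary measures to be singular, because its potential is not analytic. The gradient structure of multi-head dynamics is studied by Pendharkar (2026).

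We show that a second repulsive head is already enough to rule out diffuse equilibria, with no perceptron and no loss of analyticity or convexity.

**Main contributions and structure of the paper.**

- At low temperature, we determine whether the minimizer is smooth or singular for all heads outside an explicit null set. The criterion is whether one of the associated ellipsoids contains the others, and the proof uses the Blaschke–Santaló inequality (Section 3.1).
- For almost all commuting heads of which none dominates the others, we prove singularity without a temperature restriction. Hence the full-support theorem can be destroyed by an arbitrarily small splitting of any head (Section 3.2).
- For softmax attention, we prove that a nonsingular stationary measure exists if and only if the heads are all equal or all isotropic. No parameters are excluded. A necessary condition is also proved for nonsymmetric and low-rank heads (Section 4.1).
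- In the singular cases of Section 3, we show that every trajectory of the gradient flow concentrates (Section 4.2).

The energy of general noncommuting heads at high temperature is not classified here, and we do not prove that softmax trajectories converge. Section 2 contains the tools shared by the proofs.

**Notation.** We write $\mathbb B$ for the open unit ball, $dS$ for surface measure on $\mathbb S$, and $\sigma$ for its normalization. The Hausdorff measure $\mathcal H^{d-2}$ is counting measure when $d=2$. The total variation norm is normalized so that mutually singular probability measures have distance $2$.

The ellipsoid of head $h$ is $E_h:=D_h\mathbb B$. Its support function is $y\mapsto\|D_hy\|$, so $E_g\subset E_h$ is equivalent to $D_g^2\preceq D_h^2$, and $\overline{E_g}\subset E_h$ to $D_g^2\prec D_h^2$.

A solution of $\Delta f=f$ is called *panharmonic*. For every finite signed measure $\mu$ on $\mathbb S$, the function $\hat\mu$ is entire and panharmonic. We use the maximum principle, Hopf's lemma and elliptic regularity as in Gilbarg and Trudinger (2001). Finally, we set
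$$
\varphi(r):=\int_{\mathbb S}e^{rx_1}\,\sigma(dx),\qquad r\ge0.
$$
This function is increasing. Both $\varphi'(r)/\varphi(r)$ and $r^{-1}\log\varphi(r)$ tend to $1$ as $r\to\infty$.

## 2 Properties of the variational problem

We first reduce the question to the existence of a measure with constant potential. We then recall the exit measures that solve this problem for one head.

**Proposition 1 (Existence and optimality).** *The energy (1) has a unique minimizer $\mu_*$. A probability measure $\mu$ equals $\mu_*$ if and only if $U_\mu$ attains its minimum over $\mathbb S$ at every point of $\operatorname{supp}\mu$.*

*Proof.* Existence follows from weak compactness. Extending (1) to signed measures, we have
$$
\mathcal E(\nu)-\mathcal E(\mu)=\int U_\mu\,d(\nu-\mu)+\mathcal E(\nu-\mu).
$$
The last term is positive for $\nu\ne\mu$, since this holds for each head (Kachaiev et al., 2026, Section 2). Applying the identity along segments shows that $\mu$ is a minimizer exactly when $\int U_\mu\,d(\nu-\mu)\ge0$ for all probability measures $\nu$, and that it is then the only one. ∎

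**Localization.** Let $F$ stand for $U$ or $L$. A probability measure $\mu$ is *stationary* for $F$ if $\nabla_{\mathbb S}F_\mu=0$ on $\operatorname{supp}\mu$. In particular, $\mu_*$ is stationary for $U$. We call $F$ *localizing* if there is no probability measure $\mu$ for which $F_\mu$ is constant on $\mathbb S$.

The next proposition is a uniform version of an analyticity argument used by Smith (1971), Álvarez-López et al. (2026) and Kachaiev et al. (2026).

**Proposition 2 (Size of the support).**

1. *If $\mu$ is stationary and $\sigma(\operatorname{supp}\mu)>0$, then $F_\mu$ is constant on $\mathbb S$.*
2. *If $F$ is localizing, there is $C<\infty$ such that*
$$
\mathcal H^{d-2}(\operatorname{supp}\mu)\le C\quad\text{for every stationary }\mu.\tag{3}
$$
3. *Being localizing is an open condition on the heads and weights.*

*Proof.* The support of a stationary measure lies in the zero set of the real-analytic function $g_\mu:=\|\nabla_{\mathbb S}F_\mu\|^2$. This set is null unless $g_\mu\equiv0$, which proves the first claim. The third follows from weak compactness, because $F_\mu$ depends continuously on the measure and the parameters.

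For the second claim, note that $\operatorname{Re}\hat\mu(D_hx)>0$ whenever $\|D_h\operatorname{Im}x\|<1$. Hence $g_\mu$ extends holomorphically to a complex neighborhood of $\mathbb S$ that does not depend on $\mu$. The extension depends continuously on $\mu$, locally uniformly.

Fix $\mu_0$ and $x_0\in\mathbb S$. Since $g_{\mu_0}\not\equiv0$, we can choose analytic coordinates centered at $x_0$ such that $g_{\mu_0}$ vanishes identically on none of the $d-1$ axes. By Rouché's theorem, there are a cube $R$ around $x_0$ and an integer $N$ such that, for all $\mu$ near $\mu_0$, the function $g_\mu$ has at most $N$ zeros on each axis-parallel segment of $R$.

The zero set is covered by the countably many smooth hypersurfaces $\{\partial^\alpha g_\mu=0,\ \nabla\partial^\alpha g_\mu\ne0\}$. A unit normal $n$ satisfies $\sum_i|n_i|\ge1$. The area formula for the coordinate projections therefore bounds the $\mathcal H^{d-2}$ measure of the zero set in $R$, in these coordinates, by $(d-1)N$ times the area of a face. Compactness of the set of pairs $(\mu_0,x_0)$ gives (3). ∎

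**Exit measures.** Let $A$ be invertible and $k\in A\overline{\mathbb B}$. Let $B_t:=k+\sqrt2W_t$, where $W$ is a standard Brownian motion, and let $\tau$ be its exit time from $A\mathbb B$. Define a measure on $\mathbb S$ by
$$
\nu_{A,k}(Z):=\mathbb E\big[e^{-\tau}\mathbf 1_{\{A^{-1}B_\tau\in Z\}}\big].
$$
For $k$ on the boundary this is a Dirac mass. For interior $k$, the Feynman–Kac formula identifies it with the Poisson kernel of $1-\Delta$ on the ellipsoid, transported to $\mathbb S$. Its density is thus strictly positive, jointly smooth in $(k,y)$, and panharmonic in $k$.

The theorem of Kachaiev et al. (2026, Section 3) says that $\mu_D$ is the normalization of $\nu_{D,0}$. Identity (4) below is their martingale argument with an arbitrary starting point.

**Proposition 3 (Exit measures).** *The measure $\nu_{A,k}$ is the only finite signed measure $\nu$ on $\mathbb S$ with*
$$
\int e^{x^\top Ay}\,\nu(dy)=e^{x\cdot k},\qquad x\in\mathbb S.\tag{4}
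$$
*If the segment $[0,k]$ has distance greater than $R>0$ from the boundary of $A\mathbb B$, then*
$$
\nu_{A,k}\le\exp\Big(\frac{\varphi(R)}{\varphi'(R)}\|k\|\Big)\,\nu_{A,0}.\tag{5}
$$

*Proof.* For $x\in\mathbb S$, the martingale $e^{x\cdot B_t-t}$ is bounded up to time $\tau$, and optional stopping gives (4). If $\rho$ is the difference of two solutions, then $\hat\rho$ vanishes on the boundary of $A^\top\mathbb B$. By the maximum principle it vanishes inside, so $\rho=0$.

A function $f$ that is panharmonic near the closed ball of radius $R$ around $p$ satisfies
$$
\int f(p+R\omega)\,\sigma(d\omega)=\varphi(R)f(p),\qquad\int\omega f(p+R\omega)\,\sigma(d\omega)=\varphi'(R)\nabla f(p).
$$
The first formula holds because spherical means are regular radial solutions. The second follows from the first, applied to $\nabla f$, together with the divergence theorem and $(r^{d-1}\varphi')'=r^{d-1}\varphi$. For $f\ge0$ we obtain $\|\nabla f(p)\|\le f(p)\varphi(R)/\varphi'(R)$. Integrating along $[0,k]$ with $f(p)=\nu_{A,p}(Z)$ proves (5). ∎

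## 3 Properties of the minimizer

### 3.1 A dichotomy at low temperature

The idea is as follows. If $U_\mu$ is constant, this constant controls $\hat\mu$ on every ellipsoid. Since $\hat\mu$ is convex, it also controls $\hat\mu$ on the body
$$
\mathcal C:=\operatorname{conv}\big(\overline{E_1}\cup\dots\cup\overline{E_H}\big).
$$
At low temperature, $\hat\mu$ is far below this bound at interior points of $\mathcal C$. For every $x\in\mathbb S$, some point $D_hx$ must therefore lie on $\partial\mathcal C$. We first show that this forces one ellipsoid to contain the others.

We use the Blaschke–Santaló inequality: an origin-symmetric convex body $\mathcal C$ and its polar $\mathcal C^\circ$ have volumes satisfying $|\mathcal C||\mathcal C^\circ|\le|\mathbb B|^2$, with equality only for ellipsoids (Meyer and Pajor, 1990). The volume comparison below is modeled on the derivation of the centro-affine isoperimetric inequality (cf. Lutwak, 1996).

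**Proposition 4 (A direction missed by all heads).** *If none of the ellipsoids $E_h$ contains all the others, there are $x_0\in\mathbb S$ and $\theta\in(0,1)$ such that $D_hx_0\in\theta\,\mathcal C$ for every $h$.*

*Proof.* We may assume that the matrices $D_h$ are distinct.

The body $\mathcal C$ is not an ellipsoid. Indeed, suppose $\mathcal C=\{q\le1\}$ for a quadratic form $q$. Every boundary point is then extreme, and so lies on some $\partial E_h$. Thus $\prod_h\big(q(z)-\|D_h^{-1}z\|^2\big)\equiv0$. One factor vanishes identically, which gives $\mathcal C=\overline{E_h}$, contrary to the assumption.

Let $X_h:=\{x\in\mathbb S:D_hx\in\partial\mathcal C\}$ and $\Gamma_h:=\{tx:x\in X_h,\ 0\le t\le1\}$. For $x\in X_h$, a hyperplane supporting $\mathcal C$ at $D_hx$ also supports $E_h$. It therefore equals $\{z:z\cdot D_h^{-1}x=1\}$, and so $D_h^{-1}x\in\partial\mathcal C^\circ$. Consequently,
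$$
D_h\Gamma_h\subset\mathcal C,\qquad D_h^{-1}\Gamma_h\subset\mathcal C^\circ.
$$

On $D_h\Gamma_h$ the gauge of $\mathcal C$ equals $\|D_h^{-1}z\|$. Two of these cones can thus meet only in the null set $\{\|D_h^{-1}z\|=\|D_g^{-1}z\|\}$. Likewise, the gauge of $\mathcal C^\circ$ equals $\|D_hz\|$ on $D_h^{-1}\Gamma_h$, so these cones also have null overlaps. Since $|\Gamma_h|=\sigma(X_h)|\mathbb B|$, the Cauchy–Schwarz inequality gives
$$
\Big(\sum_h\sigma(X_h)\Big)^2\le\Big(\sum_h\sigma(X_h)\det D_h\Big)\Big(\sum_h\frac{\sigma(X_h)}{\det D_h}\Big)\le\frac{|\mathcal C||\mathcal C^\circ|}{|\mathbb B|^2}<1.
$$
Any $x_0\notin\bigcup_hX_h$ has the required property. ∎

**Theorem 5 (Low-temperature dichotomy).** *Consider the heads $\beta D_1,\dots,\beta D_H$ with inverse temperature $\beta>0$.*

1. *If none of the ellipsoids $E_h$ contains all the others, then $U$ is localizing for all sufficiently large $\beta$. In particular, the minimizer is singular and satisfies (3).*
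2. *If $\overline{E_h}\subset E_1$ for all $h\ge2$, then the minimizer has a smooth, strictly positive density for all sufficiently large $\beta$. The same holds at any fixed $\beta$ if $c_1$ is sufficiently close to $1$.*

*Proof.* For the first part, suppose that $U_\mu\equiv a$ for a probability measure $\mu$. Let $c:=\min_hc_h$. Then $\hat\mu\le a/c$ on each $\beta\,\partial E_h$, and by convexity on $\beta\mathcal C$. Jensen's inequality gives $\hat\mu(\theta z)\le\hat\mu(z)^\theta$. With $x_0$ and $\theta$ from Proposition 4,
$$
a=\sum_hc_h\hat\mu(\beta D_hx_0)\le(a/c)^\theta.
$$
On the other hand, averaging $U_\mu$ over the sphere gives
$$
a=\sum_hc_h\int\varphi(\beta\|D_hy\|)\,\mu(dy)\ge\varphi(\beta\lambda),
$$
where $\lambda$ is the least eigenvalue of any $D_h$. Hence $U$ is localizing as soon as
$$
\varphi(\beta\lambda)>c^{-\theta/(1-\theta)}.\tag{6}
$$

For the second part, we sweep the inner ellipsoids onto the outer one. Set $\nu:=\nu_{\beta D_1,0}$ and define a positive operator on measures by
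$$
P\rho:=\sum_{h\ge2}\frac{c_h}{c_1}\int\nu_{\beta D_1,\,\beta D_hy}\,\rho(dy).
$$
The starting points lie in a compact subset of $\beta E_1$, so $P\rho$ has a smooth density. By (4),
$$
U_\rho(x)=c_1\int e^{\beta x^\top D_1y}\,(\rho+P\rho)(dy).\tag{7}
$$

Choose $\vartheta<1$ with $\|D_hy\|\le\vartheta\|D_1y\|$ for $h\ge2$. Choose $\delta>0$ smaller than the distance from $\bigcup_{h\ge2}E_h$ to $\partial E_1$, and put $\ell:=\varphi(\beta\delta)/\varphi'(\beta\delta)$. Then (5) gives $P\nu\le\kappa\nu$, where
$$
\kappa:=\frac{1-c_1}{c_1}\int e^{\ell\vartheta\beta\|D_1y\|}\,\nu(dy).
$$
Averaging (4) over $x$ shows that $\int\varphi(\beta\|D_1y\|)\,\nu(dy)=1$. Therefore
$$
\kappa\le\frac{1-c_1}{c_1}\max_{y\in\mathbb S}\frac{e^{\ell\vartheta\beta\|D_1y\|}}{\varphi(\beta\|D_1y\|)}.
$$
This bound tends to zero as $c_1\to1$. It also tends to zero as $\beta\to\infty$, because $\ell\vartheta\to\vartheta<1$.

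When $\kappa<1$, the series
$$
\rho:=\sum_{n\ge0}(-P)^n\nu=\sum_{n\ge0}P^{2n}(\nu-P\nu)
$$
converges in total variation and satisfies $\rho\ge(1-\kappa)\nu$. Since $\rho=\nu-P\rho$, its density is smooth, and (7) gives $U_\rho\equiv c_1$. By Proposition 1, the normalization of $\rho$ is the minimizer. ∎

**Remark 1.** The theorem omits only tuples in which one ellipsoid contains the others and touches one of them. These form a null set. Condition (6) is explicit. For $D_1=\operatorname{diag}(2,1)$, $D_2=\operatorname{diag}(1,2)$ and equal weights, take $x_0=(1,1)/\sqrt2$ and $\theta=3/\sqrt{10}$. The minimizer then has finite support for every $\beta\ge16$.

**Remark 2.** The dimension in (3) is optimal. Take $D_1=\operatorname{diag}(2,1,\dots,1)$, $D_2=\operatorname{diag}(1,2,\dots,2)$ and $\beta$ large. By uniqueness, $\mu_*$ is even and invariant under the orthogonal maps fixing $e_1$. It is not $\frac12(\delta_{e_1}+\delta_{-e_1})$, whose potential is nonconstant and maximal at $\pm e_1$. Its support therefore contains a sphere of dimension $d-2$.

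### 3.2 Commuting heads at arbitrary temperature

The threshold in (6) diverges when the heads approach one another. To treat this regime, we show that the parameters admitting a constant potential form an analytic set. A single parameter outside that set then makes it null. This strategy is familiar from the discreteness of transmission eigenvalues (Colton et al., 1989).

Let $\Phi$ be the positive, decaying fundamental solution of $1-\Delta$. Its gradient is
$$
\nabla\Phi(z)=-\psi(\|z\|)z,\qquad\psi(r):=(2\pi r)^{-d/2}K_{d/2}(r),
$$
where $K_{d/2}$ is the modified Bessel function. The function $\psi$ is decreasing and bounded by $Cr^{-d}$, and $\psi(r)\sim|\mathbb S|^{-1}r^{-d}$ as $r\to0$. At infinity, $\log\psi(r)\sim-r$ and $\log\Phi(z)\sim-\|z\|$.

**Proposition 6 (Exterior potential).** *Let $\mu$ be a finite signed measure with $U_\mu\equiv a$ on $\mathbb S$. Then*
$$
\sum_hc_h\int\Phi(z-D_hy)\,\mu(dy)=a\,\Phi(z),\qquad z\notin\Omega:=\bigcup_hD_h\overline{\mathbb B}.\tag{8}
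$$

*Proof.* The measure $\rho:=\sum_hc_h(D_h)_\#\mu-a\delta_0$ annihilates $k\mapsto e^{x\cdot k}$ for all $x\in\mathbb S$. Integrate in $x$ against a spherical harmonic $Y$ of degree $n$. By the Funk–Hecke formula, $\rho$ annihilates the panharmonic function
$$
\|k\|^{1-d/2}I_{n+d/2-1}(\|k\|)\,Y(k/\|k\|).
$$
The Bessel factor is positive for $k\neq0$, so the span of these functions is uniformly dense on each centered sphere. By the maximum principle, $\rho$ annihilates every function that is panharmonic near a closed centered ball containing $\Omega$. This proves (8) for large $\|z\|$.

The set $\Omega$ is compact and star-shaped, so its complement is connected. Both sides of (8) are analytic there, and the claim follows. ∎

**Theorem 7 (Commuting heads).** *Fix the weights. Consider the tuples of positive diagonal matrices for which there is no $h$ with $D_h\succeq D_g$ for all $g$. Those for which $U$ is localizing form an open subset of full Lebesgue measure.*

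*Proof.* Openness is part of Proposition 2. Write $D_h=\operatorname{diag}(\lambda_{h,1},\dots,\lambda_{h,d})$. Outside a null set, the numbers $\lambda_{1,i},\dots,\lambda_{H,i}$ are distinct for each $i$. Fixing their order for each $i$ defines an open convex cone $\mathcal D$ of tuples, and there are finitely many such cones.

Let $h(i)$ be the head with the largest $i$-th entry. We need only consider cones for which $h(i)$ is not constant in $i$. Let $\mathcal Z\subset\mathcal D$ be the set of tuples for which some nonzero *signed* measure has constant potential. We prove that $\mathcal Z$ is null.

*Step 1: every direction is exposed by some head.* The open sets
$$
O_h:=\{y\in\mathbb S:D_hy\notin\overline{E_g}\text{ for all }g\ne h\}
$$
cover $\mathbb S$. Indeed, given $y$, choose $h$ maximizing $\sum_iy_i^2\log\lambda_{h,i}$. For $g\ne h$, the numbers $t_i:=\log(\lambda_{h,i}/\lambda_{g,i})$ are nonzero, so
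$$
\|D_g^{-1}D_hy\|^2=\sum_iy_i^2e^{2t_i}>\sum_iy_i^2(1+2t_i)\ge1.
$$

*Step 2: an integral equation of the second kind.* Suppose that $U_\mu\equiv a$. For $y\in O_h$ and $s>1$, the point $sD_hy$ lies outside $\Omega$. Differentiating (8) there in the direction $D_h^{-1}y$ gives
$$
\sum_gc_g\int\psi(\|sD_hy-D_gy'\|)\,(s-y^\top D_h^{-1}D_gy')\,\mu(dy')=a\,s\,\psi(s\|D_hy\|).
$$
We integrate in $y$ against a function in $C_c(O_h)$ and let $s\downarrow1$, as in the classical jump relation for single-layer potentials. The terms with $g\ne h$ converge uniformly. For $g=h$ we use
$$
s-y\cdot y'=(s-1)+\tfrac12\|y-y'\|^2,\qquad\|sy-y'\|^2=(s-1)^2+s\|y-y'\|^2.
$$
The part of the kernel containing $\frac12\|y-y'\|^2$ is dominated by the integrable function $C\|y-y'\|^{2-d}$.

The remaining part, $(s-1)\psi(\|D_h(sy-y')\|)\,dS(y)$, has uniformly bounded mass and concentrates at $y'$. Rescaling the tangent plane by $s-1$, and then projecting it radially onto a hemisphere, shows that its mass tends to
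$$
\frac1{|\mathbb S|}\int_{v\perp y'}\frac{dv}{\|D_h(y'+v)\|^d}=\frac12\int_{\mathbb S}\frac{\sigma(d\omega)}{\|D_h\omega\|^d}=\frac1{2\det D_h}.
$$
Thus $\mu$ has on $O_h$ the density
$$
\frac{d\mu}{dS}(y)=\frac{2\det D_h}{c_h}\Big[a\,\psi(\|D_hy\|)-\sum_gc_g\int\psi(\|D_hy-D_gy'\|)\,(1-y^\top D_h^{-1}D_gy')\,\mu(dy')\Big].\tag{9}
$$

*Step 3: the set $\mathcal Z$ is analytic.* Fix $p_0\in\mathcal D$ and a partition of unity $(\chi_h)$ with $\operatorname{supp}\chi_h\subset O_h$. The same partition works for all tuples $p$ near $p_0$. Substitute $a=\int U_\mu\,d\sigma$ in (9), multiply by $\chi_h$, and sum over $h$. We obtain
$$
\mu=(T_p\mu)\,dS,
$$
where $T_p$ is an integral operator whose kernel is continuous off the diagonal and bounded by $C\|y-y'\|^{2-d}$. Such an operator is compact on $L^2(\mathbb S)$. By Young's inequality, some power of it maps finite measures into $L^2(\mathbb S)$. Hence $\mu$ has an $L^2$ density $f$ with $f=T_pf$.

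The operator $T_p$ is real-analytic in $p$. To see this, allow the entries of $p$ to be complex and read $\|w\|$ as $\sqrt{w\cdot w}$. For $p$ near $p_0$ and $y\in\operatorname{supp}\chi_h$, the vector $w=D_hy-D_gy'$ satisfies
$$
\operatorname{Re}(w\cdot w)\ge\eta\quad(g\ne h),\qquad\operatorname{Re}(w\cdot w)\ge\eta\|y-y'\|^2\quad(g=h),
$$
for some $\eta>0$. The kernel is therefore holomorphic in $p$ and obeys the same bound, uniformly in $p$.

Let $M_pf:=U_{f\,dS}-\int U_{f\,dS}\,d\sigma$. This is another analytic family of compact operators. For real $p$, set
$$
N_p:=(I-T_p)^*(I-T_p)+M_p^*M_p.
$$
By the above, $p\in\mathcal Z$ if and only if $N_p$ has a nontrivial kernel.

The operator $N_p$ is self-adjoint and differs from $I$ by a compact operator. Its compression to $(\ker N_{p_0})^\perp$ is invertible for $p$ near $p_0$. Thus $\mathcal Z$ is locally the zero set of a real-analytic function, namely the determinant of the Schur complement on the finite-dimensional space $\ker N_{p_0}$. Since $\mathcal D$ is connected, either $\mathcal Z=\mathcal D$ or $\mathcal Z$ is null.

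*Step 4: a tuple outside $\mathcal Z$.* Let $\delta:=1/(2\sqrt d)$. Choose a tuple in $\mathcal D$ with $\lambda_{h(i),i}=1$ for each $i$ and all other entries at most $\delta/4$.

The sets $Y_i:=\{y\in\mathbb S:|y_i|>\delta\}$ cover $\mathbb S$. For $y\in Y_i$, the point $D_{h(i)}y$ has norm greater than $\delta$ and distance at least $3\delta/4$ from the other ellipsoids. In particular, $Y_i\subset O_{h(i)}$.

Choose $i,j$ with $h(i)\ne h(j)$ and put $z_0:=\frac\delta2(e_i+e_j)$. Every head has its $i$-th or its $j$-th entry at most $\delta/4$, so $z_0\notin\Omega$. Moreover, $\|z_0\|<\delta$.

Now multiply all heads by $\beta\ge1$, which keeps the tuple in $\mathcal D$, and suppose that $U_\mu\equiv a$. For the term $g=h$ in (9), scaling and the finiteness of $\int_0^\infty\psi(r)r^d\,dr$ give
$$
\sup_{y'}\int\psi(\beta\|D_h(y-y')\|)\,\|y-y'\|^2\,dS(y)\le C\beta^{-d-1}.
$$
Integrating the absolute value of (9) over the sets $Y_i$, we find
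$$
\|\mu\|_{\rm TV}\le C\beta^d\psi(\beta\delta)|a|+C\big(\beta^d\psi(3\beta\delta/4)+\beta^{-1}\big)\|\mu\|_{\rm TV},
$$
with $C$ independent of $\beta$. Evaluating (8) at $\beta z_0$ gives $|a|\,\Phi(\beta z_0)\le C\|\mu\|_{\rm TV}$.

Since $\|z_0\|<\delta$, the ratio $\beta^d\psi(\beta\delta)/\Phi(\beta z_0)$ tends to zero as $\beta\to\infty$. For large $\beta$ the two estimates force $\mu=0$. Hence $\mathcal Z\ne\mathcal D$. ∎

The hypothesis that no head dominates cannot be dropped, by the second part of Theorem 5.

**Corollary 8 (Instability of full support).** *Let $D\succ0$ and $H\ge2$, and fix the weights. Every neighborhood of $(D,\dots,D)$ contains a nonempty open set of tuples of symmetric matrices for which $U$ is localizing, and hence the minimizer is singular.*

*Proof.* In an eigenbasis of $D$, the tuple $(D,\dots,D)$ lies in the closure of every cone $\mathcal D$. Apply Theorem 7 and then the openness statement of Proposition 2. ∎

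**Remark 3 (Low-rank heads).** Heads used in practice have rank less than $d$. If the $D_h$ are positive semidefinite and all singular, with no common null vector, then $U$ is localizing at every temperature. Indeed, the proof of Proposition 6 still applies, and $\Omega$ is now a null set. So $\Phi*\rho=0$ almost everywhere, and $\rho=0$. For a probability measure $\mu$, this would require $D_hy=0$ for all $h$ and $\mu$-almost all $y$.

## 4 Energy landscape and softmax dynamics

The mean-field evolutions associated with (2) are
$$
\partial_t\mu_t=\operatorname{div}_{\mathbb S}(\mu_t\nabla_{\mathbb S}U_{\mu_t})\tag{10}
$$
and
$$
\partial_t\mu_t=\operatorname{div}_{\mathbb S}(\mu_t\nabla_{\mathbb S}L_{\mu_t}).\tag{11}
$$
Their velocities are smooth in space and Lipschitz in the measure, so both are globally well posed. Empirical initial measures give the dynamics of finitely many tokens. Testing against the potential shows that the time-independent solutions are exactly the stationary measures of Section 2.

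For one head, (10) and (11) have the same stationary measures. For several heads, each softmax has its own denominator, and (11) turns out to be more rigid.

### 4.1 Stationary measures of softmax attention

We begin in greater generality. Let $A_1,\dots,A_H$ be arbitrary real $d\times d$ matrices. Call real weights $c_h$ *nonresonant* if $\sum_hn_hc_h\ne0$ for every nonzero tuple of nonnegative integers $n_h$. Positive weights are nonresonant, and so are almost all weights of mixed signs. Softmax attention with scores $x^\top A_hy$ and value matrices $-c_hA_h$ is equation (11) with
$$
L_\mu(x)=\sum_hc_h\log\hat\mu(A_h^\top x).\tag{12}
$$
Proposition 2 and its proof apply unchanged.

The key observation is that the complex poles of different heads cannot cancel. The argument follows the pattern of Cramér's theorem on decompositions of the Gaussian law (Cramér, 1936).

**Proposition 9 (Separation of the heads).** *Let the weights be nonresonant, and let $\mu$ be a probability measure for which (12) is constant on $\mathbb S$. Then there are $\gamma_h\in\mathbb R$ and $k_h\in A_h\overline{\mathbb B}$ such that*
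$$
\hat\mu(A_h^\top x)=e^{\gamma_h+k_h\cdot x}\quad(x\in\mathbb S),\qquad\sum_hc_hk_h=0.\tag{13}
$$

*Proof.* Fix orthonormal vectors $v,w$, and set $x(\zeta):=v\cos\zeta+w\sin\zeta$ and $f_h(\zeta):=\hat\mu(A_h^\top x(\zeta))$. Each $f_h$ is entire, $2\pi$-periodic, and positive on $\mathbb R$.

The meromorphic function $\sum_hc_hf_h'/f_h$ vanishes on $\mathbb R$, hence identically. Its residue at any point is $\sum_hc_hn_h$, where $n_h$ is the order of vanishing of $f_h$ there. By nonresonance, no $f_h$ has a zero. Thus $\log f_h$ extends from $\mathbb R$ to an entire periodic function $\sum_{n\in\mathbb Z}b_ne^{in\zeta}$, with $b_{-n}=\overline{b_n}$.

For real $s,t$ we have $\operatorname{Re}x(s+it)=x(s)\cosh t$, so
$$
\log|f_h(s+it)|\le\|A_h^\top x(s)\|\cosh t.\tag{14}
$$
The function $s\mapsto\|A_h\|_{\rm op}\cosh t-\log|f_h(s+it)|$ is therefore nonnegative, and its Fourier coefficients are bounded by its mean. This gives
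$$
|b_n|\cosh(nt)\le\|A_h\|_{\rm op}\cosh t-b_0,\qquad n\ne0.
$$
Letting $t\to\infty$, we get $b_n=0$ for $|n|\ge2$.

Hence $\phi(x):=\log\hat\mu(A_h^\top x)$ is affine on each great circle. Its even part is constant on each great circle, and so equals a constant $\gamma_h$ on $\mathbb S$. The one-homogeneous extension of $\phi-\gamma_h$ is linear on every two-dimensional subspace, and is therefore linear. This proves the first identity in (13). The second follows because $L_\mu$ is constant.

Finally, (14) with $s=0$ and $t\to\infty$ gives $k_h\cdot v\le\|A_h^\top v\|$ for every unit vector $v$. This means that $k_h\in A_h\overline{\mathbb B}$. ∎

**Theorem 10 (Diffuse stationary measures are exit laws).** *Let the $A_h$ be nonzero and the weights nonresonant. Suppose that $\mu$ is stationary for (12) and that $\sigma(\operatorname{supp}\mu)>0$. Then every $A_h$ is invertible, and the matrices $A_h^\top A_h$ are proportional to one another. Moreover, there are $k_h\in A_h\mathbb B$ with $\sum_hc_hk_h=0$ such that $\mu$ is the normalization of $\nu_{A_h,k_h}$ for every $h$.*

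*Proof.* By Propositions 2 and 9, (13) holds. Consider the even entire function
$$
\Psi(z):=\hat\mu(z)\hat\mu(-z).
$$
The support of $\mu$ lies in no affine hyperplane, so $\log\Psi$ is strictly convex on $\mathbb R^d$. In particular, $\Psi$ increases strictly along every ray from the origin.

By (13), $\Psi=e^{2\gamma_h}$ on $A_h^\top\mathbb S$. If $A_h$ were singular, this set would contain both the origin and a nonzero point, which is impossible. So $A_h$ is invertible, and Proposition 3 gives $\mu=e^{\gamma_h}\nu_{A_h,k_h}$. The point $k_h$ is interior because $\mu$ is not a Dirac mass.

We have $A_h^\top\mathbb S=\{q_h=1\}$, where $q_h(z):=z^\top(A_h^\top A_h)^{-1}z$. Suppose that $q_h$ and $q_g$ are not proportional. On some real two-dimensional subspace, in suitable coordinates, they take the form
$$
q_h=\xi^2+\eta^2,\qquad q_g=\alpha\xi^2+\alpha'\eta^2,\qquad\alpha\ne\alpha',\quad\alpha,\alpha'>0.
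$$
The equations $q_h=q_g=1$ form a nonsingular linear system in $(\xi^2,\eta^2)$, so they have a complex solution.

Each of the two complex conics is parametrized by a complex angle. Since $\Psi$ is constant for real angles, it is constant on each conic. Their common point gives $\gamma_h=\gamma_g$. But a level set of $\Psi$ meets each real ray at most once, so $q_h=q_g$. This is a contradiction. ∎

We return to positive definite heads and positive weights.

**Theorem 11 (Classification for softmax attention).** *If the matrices $D_h$ are all equal, or all multiples of the identity, then $\mu_{D_1}$ is the only stationary measure of (11) whose support has positive surface measure. In every other case $L$ is localizing, so all stationary measures are singular and satisfy (3).*

*Proof.* In the two exceptional cases the measures $\mu_{D_h}$ coincide, and their potential $L$ is constant by (4). Conversely, suppose that $L_\mu$ is constant for a probability measure $\mu$. By Proposition 2, it suffices to show that $\mu=\mu_{D_1}$ and that one of the exceptional cases occurs.

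*Step 1: the starting points vanish.* Take $k_h$ from (13), and let $m:=\int y\,\mu(dy)=\nabla\hat\mu(0)$. Fix $h$, work in an eigenbasis of $D_h$, and let $R_i$ be the reflection of the $i$-th coordinate.

The function $u:=\hat\mu-\hat\mu\circ R_i$ is panharmonic in $E_h\cap\{z_i>0\}$. It vanishes on the flat part of the boundary. By (13), it has the sign of $(k_h)_i$ on the curved part. If $(k_h)_i\ne0$, the maximum principle and Hopf's lemma show that $\partial_iu(0)=2m_i$ has the same strict sign.

Thus $k_h\cdot m>0$ unless $k_h=0$. Since $\sum_hc_hk_h=0$ and the weights are positive, all $k_h$ vanish. By Proposition 3, $\mu=\mu_{D_h}$ for every $h$. In particular, $\mu$ has a positive density. Theorem 10 now shows that the $D_h^2$, and hence the $D_h$, are proportional.

*Step 2: distinct proportional heads are isotropic.* Suppose that two of the heads are $D=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$ and $sD$ with $s>1$, and that $\lambda_i>\lambda_j$ for some $i,j$. Set
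$$
u:=\lambda_i^2z_j\,\partial_i\hat\mu-\lambda_j^2z_i\,\partial_j\hat\mu.
$$
The vector field defining $u$ is tangent to both $D\mathbb S$ and $sD\mathbb S$, and $\hat\mu$ is constant on each of them. So $u$ vanishes on both.

The measure $\mu=\mu_D$ is invariant under coordinate reflections. Hence $u$ also vanishes on $\{z_i=0\}$ and $\{z_j=0\}$, and for $z_i,z_j>0$,
$$
\partial_i\partial_j\hat\mu(z)=\int y_i\sinh(z_iy_i)\;y_j\sinh(z_jy_j)\prod_{l\ne i,j}\cosh(z_ly_l)\,\mu(dy)>0.
$$
On the domain $G:=sD\mathbb B\cap\{z_i>0,\ z_j>0\}$ we therefore have
$$
(\Delta-1)u=2(\lambda_i^2-\lambda_j^2)\,\partial_i\partial_j\hat\mu>0,\qquad u|_{\partial G}=0.
$$
The maximum principle gives $u<0$ in $G$. This contradicts $u=0$ on $G\cap D\mathbb S$. So if the heads are not all equal, they are all multiples of the identity. ∎

**Remark 4 (Identifiability).** Applied to two heads, the theorem shows that $\mu_D=\mu_{D'}$ only if $D=D'$ or both matrices are isotropic. An anisotropic interaction matrix, including its scale, is thus determined by its equilibrium.

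**Remark 5 (Role of the normalization).** Take strictly nested heads that are not all isotropic, at low temperature. By Theorem 5, (10) has a smooth positive equilibrium. By Theorem 11, (11) has only singular ones. The unnormalized model is therefore not a faithful substitute for softmax attention with several heads.

**Remark 6 (Perceptrons).** Adding an entire function $V$ to (12) does not change the residues in the proof of Proposition 9. A stationary measure whose support has positive surface measure can then exist only if $V$ is affine on $\mathbb S$. This applies to the GELU potentials of Álvarez-López et al. (2026), with no stability assumption on the measure.

### 4.2 Long-time behavior

**Theorem 12 (Concentration of tokens).** *Suppose that $U$ is localizing, as in Theorem 5(1), Theorem 7 or Corollary 8. For every initial probability measure, all weak limit points of the solution of (10) satisfy (3), and*
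$$
\|\mu_t-\sigma\|_{\rm TV}\longrightarrow2\qquad(t\to\infty).
$$
*For $d=2$, the Wasserstein distance from $\mu_t$ to the set of probability measures supported on at most $C$ points tends to zero.*

*If $L$ is localizing, the same conclusions hold for (11) along any sequence of times at which $\int\|\nabla_{\mathbb S}L_{\mu_t}\|^2d\mu_t\to0$. In particular, they hold for every weakly convergent trajectory.*

*Proof.* For $F=U$ or $F=L$, the functional $J(\mu):=\int\|\nabla_{\mathbb S}F_\mu\|^2d\mu$ is weakly continuous and vanishes exactly at stationary measures. If $J(\mu_{t_n})\to0$, every limit point of $(\mu_{t_n})$ is stationary. It therefore satisfies (3) and is singular. Compactness and weak lower semicontinuity of total variation give the remaining conclusions along $(t_n)$.

Along (10) we have $\frac d{dt}\mathcal E(\mu_t)=-J(\mu_t)$, so $J(\mu_t)$ is integrable in time. It is also Lipschitz in time, because it is the integral of a smooth function against $\mu_t^{\otimes3}$ and the velocity is bounded. Hence $J(\mu_t)\to0$.

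If a solution of (11) converges weakly, passing to the limit in the weak formulation on $[t,t+1]$ shows that its limit is stationary. So again $J(\mu_t)\to0$. ∎

**Remark 7.** The constant $C$ depends only on the heads and weights, and not on the initial measure or the number of tokens. In the setting of the theorem, the entropy of $\mu_t$ relative to $\sigma$ tends to $+\infty$ along (10), since a subsequence with bounded entropy would have an absolutely continuous limit point. For isotropic heads and $L^p$ data, the same entropy is nonincreasing (Lin and Rigollet, 2026). By Corollary 8, these two behaviors occur at arbitrarily close parameters.
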